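# Near-optimal estimation of the number of Gaussian mixture components via partition and rank tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far apart must the centres of a Gaussian mixture be before its components can be counted? For $n$ observations in dimension $p$, with $K$ components and balance parameter $\beta$, Qing (2026) showed that a squared separation of order $\kappa^2(K/\beta)(1+p/n)$ suffices, where $\kappa$ is the condition number of the centres, and asked whether it is necessary. We construct an estimator that needs only
$$\log(K/\beta)+\sqrt{\frac{pK}{\beta n}\log(K/\beta)},$$
and less still in moderate dimension when all clusters are large. It uses no knowledge of the parameters and no rank assumption. We also prove a minimax lower bound. The two bounds match up to constants in high dimension, with polynomially many components, under severe imbalance, and for bounded $K$. In the rest of Qing's range they determine the separation within a factor $O(\log\log n)$, provided $\beta\le1/2$. The estimator uses exhaustive search. A second, polynomial-time estimator also removes $\kappa$ and improves the dependence on $p$ and $\beta$.

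## 1 Introduction

Most clustering methods take the number of groups as an input, although it is seldom known. Counting the groups is hardest when there are many of them, when some are rare, or when the variables outnumber the observations.

The Gaussian mixture model is the standard setting for studying such questions. When the number of components $K$ is known, the role of the minimal distance $\Delta$ between centres is well understood. Vempala and Wang [1] analysed spectral projection, and Löffler, Zhang and Zhou [2] proved optimal error rates for spectral clustering. Regev and Vijayaraghavan [3] identified $\sqrt{\log K}$ as the separation needed to learn the centres from polynomially many samples. For balanced clusters, Even, Giraud and Verzelen [4] located the information barrier for clustering at $\Delta^2\asymp\log K+\sqrt{pK\log K/n}$.

Less is known about estimating $K$. Classical guarantees, such as those in [5], keep the mixture fixed as $n$ grows. Laurent, Marteau and Maugis-Rabusseau [6] studied tests of one component against two. Qing [7] proposed centred singular value thresholding (CSVT) and proved it consistent when the centres are linearly independent and
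$$\Delta^2\ge 8\kappa^2\frac{K}{\beta n}\big(\sqrt p+\sqrt n+t_n\big)^2,\qquad t_n\to\infty. \tag{1}$$
That paper leaves the minimax lower bound open. Liu and Zhang [8] gave Fourier methods for fixed $K$. The sharpest result we know is by Gassiat and Naulet [9], who solved the minimax problem in the super-resolution regime $K\Delta^2\le1$. Their guarantee is informative only when $K\lesssim\log n$, $p\lesssim n/K^4$, and all clusters have size $\gtrsim\sqrt n$. It does not reach the three regimes that motivate [7]: high dimension, many components and severe imbalance.

This paper treats these regimes and makes three contributions.

- **A much weaker separation condition.** Theorem 1 gives an adaptive estimator whose requirement on $\Delta^2$ is at most the order displayed in the abstract. The centres may be linearly dependent, and $K$ may exceed $p$.
- **A fast version.** Theorem 2 shows that one singular value decomposition followed by a neighbour count succeeds when $\Delta^2\gtrsim K+\log(1/\beta)+(K/\beta)\sqrt{p/n}$.
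- **A minimax lower bound.** Theorem 3 and Corollary 1 show that Theorem 1 is optimal up to constants in each of the three regimes. They also determine when (1) has the optimal order.

Section 2 sets up the model, Section 3 describes the algorithms, Section 4 states the results, and Section 5 concludes. The proofs are in the appendix. We report no experiments.

**Notation.** We write $[n]=\{1,\dots,n\}$. The Euclidean or spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the $L^1$ norm is $\|\cdot\|_1$. The law $\mathcal N(a,\mathbf I)$ is $\Phi_a$, with density $\varphi_a$, and $Z$ is a standard normal variable. The letters $C,c$ denote positive universal constants that may change between occurrences.

## 2 Gaussian mixture model

As in [7], the labels $z_i\in[K]$ are fixed and unknown, and we observe
$$x_i=\mu_{z_i}+\varepsilon_i,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\mathbf I_p),\qquad i\in[n].$$
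In matrix form, $\mathbf X=\mathbf P+\mathbf E\in\mathbb R^{p\times n}$. The centres $\mu_1,\dots,\mu_K$ are distinct and otherwise arbitrary. With $n_k\ge1$ the size of cluster $k$, put
$$\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|,\qquad m=\min_kn_k=\frac{\beta n}{K},\qquad N=\frac nm=\frac K\beta .$$
Condition (1) requires $\Delta^2\gtrsim\kappa^2(n+p)/m$, where $\kappa$ is the condition number of $[\mu_1,\dots,\mu_K]$.

Let $\Theta(K,m,\Delta)$ be the class of configurations with at most $K$ clusters, all of size at least $m$, and with separation at least $\Delta$. The minimax separation is
$$\Delta_*=\inf\Big\{\Delta:\ \inf_{\widehat K}\ \sup_{\theta\in\Theta(K,m,\Delta)}\mathbb P_\theta\big(\widehat K\ne K(\theta)\big)<\tfrac1{10}\Big\},$$
where estimators may be randomised.

## 3 Partition, rank and projection algorithms

Our main estimator returns the size of the smallest model that the data do not reject, in the spirit of Donoho's one-sided inference [10]. It combines two tests. Its only input besides the data is a confidence parameter $t\ge1$.

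**The partition test.** For a partition $\mathcal R$ of a subset of $[n]$, let $\Pi_{\mathcal R}=\sum_{R\in\mathcal R}\mathbf 1_R\mathbf 1_R^\top/|R|$. Let $\mathcal Q$ be a partition of $[n]$, and let $k,s\in[n]$ with $k\ge|\mathcal Q|$. Give the blocks of $\mathcal Q$ distinct labels in $[k]$.

A *$(k,s)$-move* consists of sets $U\subset[k]$ and $I\subset[n]$, each of size at most $s$, and new labels in $[k]$ for the points of $I$. Let $\Omega$ consist of $I$ and all points whose old label is outside $U$. Let $\mathcal R$ and $\mathcal S$ be the partitions of $\Omega$ before and after relabelling, and put $\mathbf B=\Pi_{\mathcal S}-\Pi_{\mathcal R}$. We call $\mathcal Q$ *stable* if every move, for all such $k$ and $s$, satisfies
$$\langle\mathbf X^\top\mathbf X-p\mathbf I_n,\mathbf B\rangle\le h:=2\|\mathbf B\|_F\sqrt{pH}+6H,\qquad H=4s\log\frac{ekn}{s}+t. \tag{2}$$
This does not depend on how the blocks were labelled. The left side is the bias-corrected decrease of the $K$-means objective on $\Omega$.

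**The rank test.** Draw standard Gaussian $p\times n$ matrices $\mathbf W_1,\mathbf W_2$. Combine $(\mathbf X,\mathbf W_1,\mathbf W_2)$ by a $3\times3$ orthogonal matrix with first column $(1,1,1)^\top/\sqrt3$. This gives independent matrices $\mathbf Y_0,\mathbf Y_1,\mathbf Y_2$ from the same model with centres $\mu_k/\sqrt3$, a device known as data fission [11].

Let $\widehat Q_0$ be the empirical law of the columns of $\mathbf Y_0$. A subspace $V$ is *admissible* if, for all unit $u\perp V$ and all $\tau>0$,
$$\widehat Q_0\big(|\langle u,\cdot\rangle|>\tau\big)^{3/4}\le\mathbb P(|Z|>\tau)^{3/4}+C_0\sqrt{(p+t)/n}. \tag{3}$$
Here $C_0$ is a large universal constant. Choose measurably an admissible $\widehat V$ of least dimension $r$.

Let $\widehat Q$ be the empirical law of the $n$ pairs of corresponding columns of $\mathbf Y_1$ and $\mathbf Y_2$, projected on $\widehat V$. Let $\mathcal A_j$ be the class of sets $\{y\in\widehat V:\sum_{l\le j}c_le^{\langle b_l,y\rangle}>0\}$, with $c_l\in\mathbb R$ and $b_l\in\widehat V$. A mixture $Q'=\sum_lw_l\,\Phi_{a_l}\otimes\Phi_{a_l}$ on $\widehat V^2$ is *compatible* if, for all $j\ge1$ and $A,A'\in\mathcal A_j$,
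$$\big|\widehat Q(A\times A')^{3/4}-Q'(A\times A')^{3/4}\big|\le C_0\sqrt{\{j^4(r+1)^4+t\}/n}. \tag{4}$$
The sets are of Yatracos type [12]. Reading the number of components from the rank of a two-view table follows Kasahara and Shimotsu [13] and Kwon and Mbakop [14]. The exponent $3/4$ makes the test sensitive to a small cluster beside a large one.

> **Algorithm 1: partition and rank tests**
> 1. Let $\widehat K_1$ be the least number of blocks of a stable partition.
> 2. Let $\widehat K_2$ be the least number of components of a compatible mixture.
> 3. Return $\widehat K=\max(\widehat K_1,\widehat K_2)$, with the convention $\min\emptyset=1$.

We do not know how to run Algorithm 1 in polynomial time. The next algorithm keeps the threshold of [7], but uses the retained singular vectors to project the data, as in [1].

> **Algorithm 2: singular value projection and counting**
> 1. Draw a standard Gaussian $\mathbf W$ and form $\mathbf Y=(\mathbf X+\mathbf W)/\sqrt2$ and $\mathbf Y'=(\mathbf X-\mathbf W)/\sqrt2$.
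> 2. Let $\mathbf U\in\mathbb R^{p\times r}$ hold the left singular vectors of $\mathbf Y$ with singular values above $T=\sqrt p+\sqrt n+\sqrt{2t}$. Let $y_1,\dots,y_n$ be the columns of $\mathbf U^\top\mathbf Y'$.
> 3. For each $s\in\{1,2,4,\dots\}\cap[n]$, set $R_s=\sqrt r+\sqrt{2\log(e^2n/s)+2t/s}$. Call $y_i$ *dense* if at least $s$ points, itself included, lie within $2R_s$ of it.
> 4. For each $s$, greedily select a maximal set of dense points at mutual distances above $6R_s$.
> 5. Return the largest size $\widetilde K$ of these sets.

Its cost is $O(pn\min(p,n)+n^2(r+\log n))$.

## 4 Theoretical analysis

The power of the rank test depends on how far the component densities are from being linearly dependent. The following lemma takes the place of the singular value bound in [7]. Throughout, $q=\log(2K)$.

**Lemma 1.** *Let $a_1,\dots,a_K\in\mathbb R^r$, $K\ge2$, be at mutual distances at least $\delta$, and let $\gamma=\min_{\|\sigma\|_\infty=1}\|\sum_k\sigma_k\varphi_{a_k}\|_1$. Then*
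$$\gamma\ge\frac{1}{16K^3}\exp\Big(-\frac{36\pi q^2}{\delta^2}\Big).$$
*If $r\le K$, then also $\gamma^2\ge K^{-2}e^{-27K}\min\{1,K\delta^2/4\}^{K-1}$.*

The second bound is a consequence of [9, Theorem 1]. To state the main theorem, define
$$\Lambda=\log(eN)+\frac tm,\qquad \alpha=\frac{\sqrt{n(p+t)}}{m},\qquad L=\max\Big\{0,\log\frac m{\sqrt{nt}}\Big\},$$
and, for $K\ge2$,
$$\rho_t=\sqrt{\frac{p\Lambda}m}+\frac tm+\log(1+\alpha)+\psi,\qquad
\psi=\begin{cases}q^2/(q+L),&L<30K,\\ K^{-1}e^{-L/(K-1)},&L\ge30K.\end{cases}$$

**Theorem 1.** *There is a universal constant $C_*$ such that, for all $n,p$ and $t\ge1$, the output of Algorithm 1 satisfies the following.*

- *For every configuration, $\mathbb P(\widehat K>K)\le3e^{-t}$. In particular, the case $K=1$ needs no condition.*
- *If $K\ge2$ and $\Delta^2\ge C_*\rho_t$, then $\mathbb P(\widehat K\ne K)\le3e^{-t}$.*

Any sequence $t\to\infty$ gives consistency. Since $\psi\le q\le\log(2N)$ and $\alpha=\sqrt{N(p+t)/m}$, we always have
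$$\rho_t\le C\big(\Lambda+\sqrt{p\Lambda/m}\big). \tag{5}$$
For $t\le m\log(eN)$, the right side has the order displayed in the abstract.

**Theorem 2.** *The output of Algorithm 2 satisfies $\mathbb P(\widetilde K>K)\le e^{-t}$ for every configuration. If $K\ge2$ and*
$$\Delta^2\ge C\Big(K+\log N+\frac{\sqrt{(n+t)(p+t)}}m\Big)$$
*for a large enough universal $C$, then $\mathbb P(\widetilde K\ne K)\le4e^{-t}$.*

With $t=t_n^2/2$, condition (1) implies the conditions of both theorems up to a universal constant.

### 4.1 Why the separation is necessary: lower bound and discussion

In this subsection $t=4$. Put $g=\log(e+L/q)$ if $L<30K$, and $g=1$ otherwise. Then $g\le\log(e+\log n)$. Define
$$\underline\rho=\sqrt{\frac{p\log N}m}+\log\Big(1+\frac{\sqrt{np}}m\Big)+\frac\psi{g^2}.$$

**Theorem 3.** *Let $K\ge2$, $2Km\le n$ and $p\ge\log K$. If $\Delta^2\le c\underline\rho$ for a small enough universal $c$, then every estimator has worst-case error at least $1/10$ on $\Theta(K,m,\Delta)$.*

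The assumption $2Km\le n$ means $\beta\le1/2$. The assumption $p\ge\log K$ is weaker than the condition $K\le p$ of [7], and is needed only for the last term.

**Corollary 1.** *Under the assumptions of Theorem 3, $c\rho_4/g^2\le\Delta_*^2\le C\rho_4$. Moreover:*

- *(a) Fix $a>0$. If $p\ge m$, or $K\ge n^a$, or $m\le n^{1/2-a}$, then, with constants depending only on $a$,*
$$\Delta_*^2\asymp\log\frac K\beta+\sqrt{\frac{pK}{\beta n}\log\frac K\beta}.$$
- *(b) For all $n,p,m$, with constants depending only on $K$,*
$$\Delta_*^2\asymp\sqrt{\frac{p\log N}m}+\log\Big(1+\frac{\sqrt{np}}m\Big)+\min\Big\{1,\frac{\sqrt n}m\Big\}^{1/(K-1)}.$$

This answers the question in [7]. By (5), the ratio of $\Delta_*^2$ to $(n+p)/m$ is at most $C\sqrt{\log N/N}$. For bounded $N$, part (b) gives $\Delta_*^2\asymp\sqrt{p/n}+n^{-1/(2K-2)}$, in agreement with [9] when $p\ll n$. Hence, as $n\to\infty$, the order $(n+p)/m$ in (1) is optimal **if and only if $K/\beta$ is bounded and $p\asymp n$**.

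The table compares the required orders of $\Delta^2$, taking $\kappa=1$ for CSVT.

| Setting | CSVT | Algorithm 2 | Algorithm 1 and $\Delta_*^2$ |
|---|---|---|---|
| $K=2,\ \beta=\frac12,\ p=n^2$ | $n$ | $\sqrt n$ | $\sqrt n$ |
| $K=p=2,\ m=\sqrt n$ | $\sqrt n$ | $\log n$ | $1$ |
| $K=p=n^{1/3},\ \beta=\frac12$ | $n^{1/3}$ | $n^{1/3}$ | $\log n$ |
| $K=\sqrt n,\ \beta=\frac12,\ p=n$ | $\sqrt n$ | $\sqrt n$ | $n^{1/4}\sqrt{\log n}$ |

## 5 Conclusion

We have found the separation needed to count Gaussian components, up to constants, in high dimension, with polynomially many components, under severe imbalance, and for bounded $K$. Neither a rank assumption nor a condition number is required.

Two questions remain open. First, our bounds on $\Delta_*$ can differ by the factor $g=O(\log\log n)$. An unbounded gap is possible only when $K\to\infty$, $K=n^{o(1)}$, $m\gg\sqrt n$ and $p<m$. Second, Algorithm 2 does not reach the minimax rate in general. The low-degree bounds for clustering in [4] suggest that part of this loss may be unavoidable in polynomial time. We have not optimised the constants.

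## Appendix A. Technical proofs

For points $a_1,\dots,a_k$, let $\mathbf G_s=(e^{-s\|a_i-a_j\|^2/2})_{i,j}$. We use two results of Gassiat and Naulet [9, Theorems 1 and 5, in the form stated in their Section 1.1]. They enter only through the term $\psi$.

**(GN1)** If $k\ge2$ points are at mutual distances at least $\delta$ and $sk\delta^2\le1$, then $\lambda_{\min}(\mathbf G_s)\ge k^{-2}e^{-26k}(sk\delta^2)^{k-1}$.

**(GN2)** Let $\mathcal M(k,w,\Delta)$ be the class of mixtures with at most $k$ components, weights at least $w$ and separation at least $\Delta$. Suppose $k\ge2$, $w\le1/k$ and $k\Delta^2\le1$. Then every estimator based on $n$ i.i.d. observations has worst-case error at least $\frac14\exp\{-nw^2(Ck\Delta^2)^{2k-2}\}$ on this class. This is a two-point bound, so it covers randomised estimators.

### A.1 Proof of Lemma 1

**Step 1. A kernel bound.** We show that
$$\lambda_{\min}(\mathbf G_s)\ge\tfrac12\exp\{-\pi q^2/(s\delta^2)\}. \tag{6}$$
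Fix a unit vector $\sigma$ and let $f(z)=\sigma^\top\mathbf G_z\sigma$. This function is entire, and $|f|\le K$ on $\operatorname{Re}z\ge0$. For real $z\ge z_0:=2q/\delta^2$, the off-diagonal entries of $\mathbf G_z$ are at most $1/(2K)$, so $f(z)\ge1/2$. We may therefore assume $s<z_0$ and $f(s)<1$.

Let $0\le s'\le s$. Take unit vectors $u_k$ and $v_k$ with Gram matrices $\mathbf G_{s'/2}$ and $\mathbf G_{(s-s')/2}$, and put
$$\mathbf S=\sum_k\sigma_k(u_k\otimes v_k)(u_k\otimes v_k)^\top,\qquad\mathbf S'=\sum_k\sigma_ku_ku_k^\top.$$
Then $\|\mathbf S\|_F^2=f(s)$ and $\|\mathbf S'\|_F^2=f(s')$. Since $\mathbf S$ has rank at most $K$,
$$f(s')=\langle\mathbf S,\mathbf S'\otimes\mathbf I\rangle\le\sqrt K\|\mathbf S\|_F\|\mathbf S'\|\le\sqrt{Kf(s)f(s')}.$$
Hence $0\le f(s')\le Kf(s)$.

The function $w\mapsto f(\sqrt{w^2+s^2})/K$ is thus analytic and bounded by $1$ on the right half-plane, with boundary values bounded by $f(s)$ on $[-is,is]$. Seen from $w=\sqrt{z_0^2-s^2}$, this segment has harmonic measure $\frac2\pi\arcsin(s/z_0)\ge2s/(\pi z_0)$. The two-constants theorem gives $1/(2K)\le f(s)^{2s/(\pi z_0)}$, which proves (6).

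**Step 2. Passage to $L^1$.** Let $\sigma$ attain $\gamma$. Relabel and translate so that $|\sigma_1|=1$ and $a_1=0$. We localise with one of two independent views, as is also done in [15].

Let $\nu_k=\mathcal N(a_k,2\mathbf I)$, with density $h_k$. The random map $x\mapsto(x+W,x-W)$, with $W$ standard normal, sends $\Phi_{a_k}$ to $\nu_k\otimes\nu_k$. So $\nu=\sum_k\sigma_k\nu_k\otimes\nu_k$ has total variation norm at most $\gamma$.

Let $A=\{y:h_k(y)\le2Kh_1(y)\text{ for all }k\}$. Markov's inequality gives $\nu_1(A)\ge1/2$. Also,
$$\nu_k(A)\le\sqrt{2K}\int\sqrt{h_kh_1}=\sqrt{2K}\,e^{-\|a_k\|^2/16}.$$
Take $s=1/18$ and $F_j(y)=\exp\{s\langle a_j,y\rangle-(s^2+s/2)\|a_j\|^2\}$. Then
$$\int F_j\,d\nu_k=(\mathbf G_s)_{jk}\,e^{s\|a_k\|^2/2},\qquad
\int F_j^2\,d\nu_k=e^{2s\langle a_j,a_k\rangle-s(1-2s)\|a_j\|^2}\le e^{\|a_k\|^2/16}.$$
Put $b_k=\sigma_k\nu_k(A)e^{s\|a_k\|^2/2}$, so that $\|b\|\ge1/2$. By the Cauchy–Schwarz inequality,
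$$(\mathbf G_sb)_j^2=\Big(\int F_j\otimes\mathbf 1_A\,d\nu\Big)^2\le\gamma\int F_j^2\otimes\mathbf 1_A\,d|\nu|\le\gamma K\sqrt{2K}\le\gamma K^2.$$
Summing over $j$ gives $\lambda_{\min}(\mathbf G_s)^2/4\le\gamma K^3$. With (6), this is the first claim.

**Step 3. The second claim.** Taking Fourier transforms gives $|\sum_k\sigma_ke^{i\langle\omega,a_k\rangle}|\le\gamma e^{\|\omega\|^2/2}$. Square this and average over $\omega\sim\mathcal N(0,\mathbf I_r/4)$ to get $\lambda_{\min}(\mathbf G_{1/4})\le2^{r/2}\gamma^2$. Now apply (GN1) with separation $\min(\delta,2/\sqrt K)$. ∎

### A.2 Proof of Theorem 1

Steps 1 and 2 compare partitions at a cost proportional to their distance, as in the analysis of $K$-means in [4]. Discarding labels is what lets us handle unequal sizes and unknown $K$.

**Step 1. The true partition is stable.** Fix a move of the true partition, and let $\mathcal E=\|\mathbf P\mathbf B\|_F^2$. This is the within-block sum of squares of the columns of $\mathbf P$ over $\mathcal S$, and
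$$\langle\mathbf X^\top\mathbf X-p\mathbf I,\mathbf B\rangle=-\mathcal E+2\langle\mathbf P\mathbf B,\mathbf E\rangle+\langle\mathbf E^\top\mathbf E-p\mathbf I,\mathbf B\rangle.$$
With probability at least $1-e^{-H}$, the middle term is at most $2\sqrt{2\mathcal EH}\le\mathcal E/2+4H$. Since $\|\mathbf B\|\le1$, the last term has log-moment generating function at most $p\|\mathbf B\|_F^2\lambda^2/(1-2\lambda)$ for $0<\lambda<1/2$. It is therefore at most $2\|\mathbf B\|_F\sqrt{pH}+2H$ with probability at least $1-e^{-H}$.

There are at most $(2ek^2n/s)^s$ moves for each $(k,s)$, and $2\sum_{k,s\ge1}(2e^{-3}k^{-2})^s<1$. So with probability at least $1-e^{-t}$, all moves of the true partition satisfy
$$\langle\mathbf X^\top\mathbf X-p\mathbf I,\mathbf B\rangle\le-\mathcal E/2+h. \tag{7}$$
On this event $\widehat K_1\le K$.

**Step 2. Smaller partitions are not stable.** Assume (7), and let $\mathcal Q'$ be stable with fewer than $K$ blocks. For each block choose a most frequent true label, called its *type*. Let $D$ be the set of points whose true label differs from the type of their block, and let $M=|D|$.

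Let $U\subset[K]$ consist of the $J$ labels that are the type of no block and the $J'$ labels that are the type of several blocks. The number of blocks with type in $U$ is $|\mathcal Q'|-(K-|U|)<|U|$, and it is at least $2J'$. Hence $J'<J$. Since $M\ge Jm$, we obtain
$$M\ge m,\qquad|U|\le2M/m.$$

Label each block with type outside $U$ by its type, and give the other blocks distinct labels in $U$. Call this labelling $z'$. From each block $S$ with type in $U$, choose $\min(|S\cap D|,|S\setminus D|)$ points of $S\setminus D$. Let $I$ consist of these points and of $D$, and put $s=\min(2M,n)$.

For $i\notin I$, either $z_i=z_i'\notin U$ or both labels lie in $U$. Consider the $(K,s)$-move $(U,I,z'|_I)$ of the true partition and the $(K,s)$-move $(U,I,z|_I)$ of $\mathcal Q'$. They have the same set $\Omega$ and opposite matrices $\mathbf B$ and $-\mathbf B$. Thus (2) and (7) give $\mathcal E\le4h$. We now bound the three quantities involved.

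- In each block $S$ of $\mathcal S$, the type is still a most frequent label. So each point of $S$ differs in true label from at least $|S\cap D|$ points of $S$, and
$$\mathcal E=\sum_{S\in\mathcal S}\frac1{2|S|}\sum_{i,j\in S}\|\mu_{z_i}-\mu_{z_j}\|^2\ge\frac{M\Delta^2}2.$$
- We have $\|\mathbf B\|_F^2=|\mathcal R|+|\mathcal S|-2\sum_{R,S}|R\cap S|^2/(|R||S|)$. Blocks with labels in $U$ contribute at most $2|U|$. A pair $R,S$ with a common label outside $U$ has $|R|\ge m$, and contributes at most
$$2\big(1-|R\cap S|^2/|R\cup S|^2\big)\le4|R\triangle S|/m.$$
These symmetric differences lie in $D$ and cover each point at most twice. Hence $\|\mathbf B\|_F^2\le12M/m$.
- Since $K\le N$ and $m\le s\le2M$, we have $H\le16M\Lambda$.

Therefore
$$\widehat K_1<K\quad\Longrightarrow\quad\Delta^2\le800\big(\sqrt{p\Lambda/m}+\Lambda\big). \tag{8}$$

**Step 3. The subspace.** By the mean value theorem, if $a,b\in[0,1]$ and $|a^{3/4}-b^{3/4}|\le\eta$, then
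$$|a-b|\le\tfrac43\eta\min\{1,\ b^{1/4}+\eta^{1/3}\}. \tag{9}$$
Let $Q_0$ be the average law of the columns of $\mathbf Y_0$. The sets in (3) have VC dimension at most $Cp$. By Lemma 2 in Section A.6, with probability at least $1-e^{-t}$ they all satisfy $|\widehat Q_0(A)^{3/4}-Q_0(A)^{3/4}|\le C_0\alpha/N$. On this event the span of the centres is admissible, so $r\le K$.

Fix a unit $u\perp\widehat V$ and a label $k$. Put $d=|\langle u,\mu_k\rangle|/\sqrt3$ and $b=\mathbb P(|Z|>\tau)$. Shifting $Z$ can only increase this probability, so
$$Q_0(|\langle u,\cdot\rangle|>\tau)\ge b+N^{-1}\{\mathbb P(|Z+d|>\tau)-b\}.$$
By (3) and (9),
$$\mathbb P(|Z+d|>\tau)-b\le C\alpha\{b^{1/4}+(\alpha/N)^{1/3}\}.$$

If $\alpha$ is below a small constant, take $\tau=1$. The left side is then at least $c\min(d^2,1)$, so $d^2\le C\alpha$. Otherwise, suppose $\alpha^4\le c_1N$ for a small constant $c_1$, and let $\tau^2$ be a large multiple of $\log(1+\alpha)$. Since $b\le e^{-\tau^2/2}$, we get $\mathbb P(|Z+d|>\tau)<1/2$, so $d<\tau$. In both cases,
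$$\alpha^4\le c_1N\quad\Longrightarrow\quad\max_k\operatorname{dist}(\mu_k,\widehat V)^2\le C\log(1+\alpha). \tag{10}$$

**Step 4. The true mixture is compatible.** Condition on $\mathbf Y_0$. Let $a_k$ be the projection of $\mu_k/\sqrt3$ on $\widehat V$. The projected pairs are independent, with average law $Q=\sum_kw_k\Phi_{a_k}\otimes\Phi_{a_k}$, where $w_k=n_k/n\ge1/N$.

A class with $d$ real parameters whose membership is decided by $\ell$ arithmetic operations, exponentials and comparisons has VC dimension $O(d^2\ell^2)$ [16, Theorem 8.14]. So $\mathcal A_j$, and the class of products of two of its members, have VC dimension at most $Cj^4(r+1)^4$. Apply Lemma 2 with $t+j$ in place of $t$, and sum over $j$. With probability at least $1-e^{-t}$, $Q$ is compatible and $\widehat K_2\le K$. This proves the first assertion.

We now work on the three events above and suppose that $\widehat K<K$. Then some $Q'$ with fewer than $K$ components satisfies
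$$|Q(A\times A')^{3/4}-Q'(A\times A')^{3/4}|\le\eta:=CK^4\sqrt{t/n}\qquad(A,A'\in\mathcal A_{2K}). \tag{11}$$
Steps 5 and 6 draw two consequences when the $a_k$ are at mutual distances at least $\delta>0$.

**Step 5. A bound for large clusters.** Let $\gamma$ be as in Lemma 1. By the Hahn–Banach theorem, there are functions $F_k$ with $|F_k|\le1/\gamma$ and $\int F_k\,d\Phi_{a_l}=\mathbf 1_{k=l}$. Choose a unit vector $c\in\mathbb R^K$ such that $F=\sum_kc_kF_k$ has mean zero under each of the fewer than $K$ Gaussian laws appearing in $Q'$. Then $|F|\le\sqrt K/\gamma$ and
$$\int F\otimes F\,d(Q-Q')=\sum_kw_kc_k^2\ge1/N.$$

Consider $\pm\int f\otimes f'\,d(Q-Q')$ for functions $f,f'$ with values in $[0,1]$. With one function fixed, it is maximised by the indicator of the set where a combination of at most $2K$ Gaussian densities is positive. That set lies in $\mathcal A_{2K}$. Maximising in each argument in turn, (9) and (11) bound the integral by $4\eta/3$. Splitting $F$ into positive and negative parts gives
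$$\gamma^2\le6KN\eta\le CK^5\sqrt{nt}/m. \tag{12}$$

**Step 6. A bound for small clusters.** Put $\zeta=e^{-\delta^2/8}$ and $\Xi=2K(1+\alpha)$. We show that
$$1\le C\,\Xi^8\big(N^{-1/4}+\zeta^{1/4}\big). \tag{13}$$
This is trivial if $4K\zeta>1$, so assume otherwise.

Let $A_k=\{\varphi_{a_k}>\sum_{l\ne k}\varphi_{a_l}\}\in\mathcal A_{2K}$ and $\Gamma=(\Phi_{a_l}(A_k))_{k,l}$. For $l\ne k$ we have $\int\sqrt{\varphi_{a_k}\varphi_{a_l}}\le\zeta$. Hence $\Gamma_{kl}\le\zeta$ and $1-\Gamma_{kk}\le K\zeta$. By the Neumann series, the absolute row sums of $\Gamma^{-1}-\mathbf I$ are at most $4K\zeta$.

Let $\mathbf T=(Q(A_k\times A_l))_{k,l}=\Gamma\operatorname{diag}(w)\Gamma^\top$, and define $\mathbf T'$ likewise from $Q'$. Then $\mathbf T'$ has rank less than $K$, and $\mathbf T_{kl}\le w_k\mathbf 1_{k=l}+\zeta$. By (9) and (11),
$$|\mathbf T'_{kl}-\mathbf T_{kl}|\le2\eta\min\{1,\ w_k^{1/4}\mathbf 1_{k=l}+\zeta^{1/4}+\eta^{1/3}\}.$$
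The entries of $\Gamma^{-1}(\mathbf T'-\mathbf T)\Gamma^{-\top}$ differ from those of $\mathbf T'-\mathbf T$ by at most $24K\zeta\eta$. The matrix $\operatorname{diag}(w)+\Gamma^{-1}(\mathbf T'-\mathbf T)\Gamma^{-\top}$ is singular, so it is not strictly diagonally dominant. Thus, for some $k$,
$$w_k\le2\eta w_k^{1/4}+CK^2\eta(\zeta^{1/4}+\eta^{1/3}).$$
Dividing by $w_k\ge1/N$ and using $N\eta\le CK^4\alpha$ gives (13).

**Step 7. Combine.** By (8), for large $C_*$,
$$\log(eN)\ge\Delta^2/1600\ge C_*\rho_t/1600. \tag{14}$$
In particular $eN\ge(1+\alpha)^{C_*/1600}$. Together with $N\ge1$, this forces $\alpha^4\le c_1N$ for large $C_*$. By (10), we may take $\delta=\Delta/2$. Fix a large constant $C_1$, chosen before $C_*$.

*Case $L\le C_1q$.* Here $\psi\ge cq$. This is clear if $L<30K$, and otherwise $K$ and $L$ are bounded. So $\rho_t\ge c\log\Xi$. By (14), both $\delta^2$ and $\log(eN)$ exceed $cC_*\log\Xi$. This contradicts (13) for large $C_*$.

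*Case $C_1q<L<30K$.* Here $\delta^2\ge C_*q^2/(8L)$, so Lemma 1 gives $\gamma\ge e^{-L/4}/(16K^3)$. Then (12) gives $e^{L/2}\le CK^{11}$, which is false for large $C_1$.

*Case $L>C_1q$ and $L\ge30K$.* Lemma 1 and (12) give
$$\min\{1,K\delta^2/4\}^{K-1}\le CK^7e^{27K-L}.$$
The right side is at most $CK^7e^{-L/10}<1$. So $K\delta^2\le Ce^{-L/(K-1)}$, which contradicts $\Delta^2\ge C_*\psi$.

Hence $\widehat K=K$ on the three events. ∎

### A.3 Proof of Theorem 2

**Step 1. Counting.** Given $\mathbf Y$, each $y_i$ is a projected centre plus an independent $\mathcal N(0,\mathbf I_r)$ vector. Call $i$ *bad* at scale $s$ if this vector is longer than $R_s$, and *good* otherwise. By Gaussian concentration, $i$ is bad with probability at most $se^{-2-t/s}/n$. The probability of $s$ or more bad points is thus at most $e^{-s-t}$. So with probability at least $1-e^{-t}$, there are fewer than $s$ bad points at every scale $s$.

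On this event each dense point is within $3R_s$ of a projected centre, so $\widetilde K\le K$.

Now take the scale with $(m+1)/4<s\le(m+1)/2$. Each cluster has at least $s$ good points, and these are dense. By maximality, each projected centre is within $7R_s$ of a selected point. Hence $\widetilde K=K$ if the projected centres are more than $14R_s$ apart. At this scale, $R_s^2\le C(r+\Lambda)$.

**Step 2. Projection when $p\le n$.** Absorb the factor $\sqrt2$ into the centres and write $\mathbf Y=\mathbf P+\mathbf E$. Let $\tau=\sqrt{(n+t)(p+t)}$. The singular values of a standard Gaussian $k\times l$ matrix with $k\le l$ lie within $\sqrt k+\sqrt{2t}$ of $\sqrt l$, and each side fails with probability at most $e^{-t}$ [17, Theorem II.13].

Let $\Pi$ project on the row space of $\mathbf P$, which has dimension at most $p$. With probability at least $1-3e^{-t}$,
$$\|\mathbf E\|\le T,\qquad T^2-\sigma_{\min}(\mathbf E)^2\le C\tau,\qquad\|\mathbf E\Pi\|^2\le C\tau.$$
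Weyl's inequality gives $r\le K$. For a unit vector $u$ orthogonal to the columns of $\mathbf U$,
$$T^2\ge\|\mathbf Y^\top u\|^2\ge\tfrac12\|\mathbf P^\top u\|^2-2\|\mathbf E\Pi\|^2+\sigma_{\min}(\mathbf E)^2.$$
So $\|\mathbf P^\top u\|^2\le C\tau$. A difference $v$ of two centres equals $\mathbf Pa$ for some $a$ with $\|a\|^2\le2/m$. Thus $\langle u,v\rangle^2\le C\tau/m\le\|v\|^2/2$, and $\|\mathbf U^\top v\|^2\ge\|v\|^2/2$.

**Step 3. Projection when $p>n$.** Apply the same argument to $\mathbf Y^\top$, with $\Pi$ now projecting on the column space of $\mathbf P$. It gives $r\le K$ and $\|\Pi\mathbf E\|^2\le C\tau$. It also gives $\|\mathbf Pb\|^2\le C\tau\|b\|^2$ for all $b$ orthogonal to the retained right singular vectors.

Let $b$ be the component of $a$ orthogonal to those vectors. Then $\mathbf U\mathbf U^\top\mathbf Ya=\mathbf Y(a-b)$, so
$$\langle\mathbf U^\top v,\mathbf U^\top\mathbf Ya\rangle=\|v\|^2-\langle v,\mathbf Pb\rangle+\langle v,\Pi\mathbf E(a-b)\rangle\ge\|v\|^2/2.$$
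Since $\|\mathbf Ya\|\le\|v\|+T\sqrt{2/m}$, we obtain
$$\|\mathbf U^\top v\|^2\ge c\min\{\Delta^2,\ m\Delta^4/(p+t)\}.$$

**Step 4. Combine.** By Step 2, the last bound also holds for $p\le n$. We have $\tau\ge t$ and $\tau^2/(m(p+t))=(n+t)/m\ge(K+\Lambda)/2$. So the separation condition makes both terms in the minimum exceed a large multiple of $K+\Lambda$. Step 1 completes the proof. ∎

### A.4 Proof of Theorem 3

It suffices to treat the three terms of $\underline\rho$ separately.

**Step 1. A hidden cluster.** We use the second moment method, as in [18]. Compare $\mathbf P=0$ with $\mathbf P=\Delta u(\mathbf 1_I-N^{-1}\mathbf 1_n)^\top$. Here $u$ is uniform on $\{\pm p^{-1/2}\}^p$ and $I$ is a uniform $m$-subset of $[n]$. All these configurations lie in $\Theta(K,m,\Delta)$. For an independent copy $(u',I')$, put $\xi=\langle u,u'\rangle$ and $S=|I\cap I'|-m/N$. Then $1+\chi^2=\mathbb Ee^{\Delta^2\xi S}$.

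The moment generating function of $S$ is at most that of a centred $\mathrm{Bin}(m,1/N)$ variable [19, Theorem 4]. The Kearns–Saul inequality [20] bounds the log-moment generating function of a centred Bernoulli($\theta$) variable by $\lambda^2(1-2\theta)/\{4\log((1-\theta)/\theta)\}$. For $\theta<1/2$ this is at most $\lambda^2/\{4\log(1/\theta)\}$. The same function is also at most $\theta(e^\lambda-1-\lambda)$. Hence
$$\log\mathbb Ee^{\lambda S}\le m\lambda^2\min\Big\{\frac1{4\log N},\frac{e^{|\lambda|}}{2N}\Big\}.$$
We have $|\xi|\le1$ and $\mathbb Ee^{a\xi^2}\le(1-2a/p)^{-1/2}$ for $0\le a<p/2$. So $1+\chi^2\le(1-x)^{-1/2}$ whenever
$$x:=\min\Big\{\frac{m\Delta^4}{2p\log N},\ \frac{m^2\Delta^4e^{\Delta^2}}{np}\Big\}<1.$$
Note that $\Delta^2e^{\Delta^2/2}\le e^{\Delta^2}-1$. If $\Delta^2$ is at most a quarter of either of the first two terms of $\underline\rho$, then $x\le1/16$. The total variation distance is then below $1/10$, and every estimator has worst-case error above $2/5$.

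**Step 2. Reduction to random labels.** If $m<4\log(10K)$, then $\sqrt{np}/m\ge\sqrt{K/(2\log(10K))}$. The second term of $\underline\rho$ is then at least $cq\ge c\psi$, and Step 1 suffices.

Otherwise put $w=2m/n\le1/K$. In a sample from $\mathcal M(K,w,\Delta)$, Chernoff's bound shows that some cluster has fewer than $m$ points with probability at most $Ke^{-m/4}\le1/10$. It is therefore enough to prove an error of at least $1/5$ on $\mathcal M(K,w,\Delta)$. Note that $nw^2\le16e^{2L}$.

**Step 3. Few components.** By (GN2), this error bound holds if $\Delta^2\le ck^{-1}e^{-L/(k-1)}$ for some $2\le k\le K$. Taking $k=K$ settles the case $L\ge30K$.

If $L<30K$, take $k=\min(K,\lceil L\rceil+2)$. This covers $\Delta^2\le c/(1+L)$, which suffices when $q/g$ is bounded. We may now assume that $q/g$ exceeds a large constant.

**Step 4. Many components.** We match moments by counting dimensions, an idea related to the pigeonhole construction in [3]. For a small constant $c_0$, put
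$$d=\lfloor c_0q/g\rfloor\ge\frac{c_0q}{2g},\qquad\ell=\max(d,\lceil L\rceil),\qquad D=\binom{\ell+d}d.$$
Then $d\le\log K\le p$. Since $L/d\le2ge^g/c_0$,
$$\log D\le d\log(2e+eL/d)\le\frac{c_0q}g\{2g+\log(4e/c_0)\}\le\frac q2.$$
So $D\le\sqrt{2K}\le K/2$.

By a volume argument, the ball of radius $\Delta D^{1/d}\le2e\Delta\ell/d$ in $\mathbb R^d\subset\mathbb R^p$ contains points $a_1,\dots,a_D$ at mutual distances at least $\Delta$. Polynomials of degree less than $\ell$ on $\mathbb R^d$ form a space of dimension less than $D$. So some nonzero signed measure $\sigma$ on these points annihilates them all. Relabel, rescale $\sigma$ and translate so that $\sigma_1=\|\sigma\|_\infty=1$ and $a_2=0$. Then every $\|a_j\|$ is at most $R=4e\Delta\ell/d$.

Let $\pi_0$ be uniform on $a_2,\dots,a_D$, and let $\pi_1=\pi_0+w\sigma$. These are probability measures with $D-1$ and $D$ atoms, and all their weights are at least $w$. The density of the mixture defined by $\pi_0$ is at least $\varphi_0/D$. Using $D\le4^\ell$, the divergence between the two mixtures satisfies
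$$\chi^2\le Dw^2\sum_{i,j}\sigma_i\sigma_je^{\langle a_i,a_j\rangle}\le D^3w^2\sum_{k\ge\ell}\frac{R^{2k}}{k!}\le64^\ell w^2\sum_{k\ge\ell}\Big(\frac{16e^3\Delta^2\ell}{d^2}\Big)^k.$$
Since $nw^2\le16e^{2\ell}$, we get $n\chi^2\le1/10$ when $\Delta^2\le cd^2/\ell$. By Pinsker's inequality, the worst-case error then exceeds $1/5$. Finally, $d^2/\ell\ge c\psi/g^2$. ∎

### A.5 Proof of Corollary 1

A member of $\Theta(K,m,\Delta)$ has $K'\le K$ clusters and smallest size $m'\ge m$. The case $K'=1$ is covered by the first part of Theorem 1. For $K'\ge2$, its value of $\rho_4$ is at most twice that of $(K,m)$. Indeed, the first three terms decrease in $m$, and each branch of $\psi$ increases in $K$ and decreases in $L$. If the branches differ, then $\psi'\le1/L'\le2/(1+L)\le2\psi$.

Since $3e^{-4}<1/10$ and $\rho_4\le Cg^2\underline\rho$, Theorems 1 and 3 give the first claim.

In (a), the upper bound is (5). If $p\ge m$ or $m\le n^{1/2-a}$, the second term of $\underline\rho$ is at least a multiple of $\log N$. If $K\ge n^a$, then $L\le q/(2a)$. So $g$ is bounded and $\psi$ is at least a multiple of $q\ge a\log N$.

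In (b), $g$ is bounded and $\psi\asymp e^{-L/(K-1)}$ on both branches. ∎

### A.6 Additional lemma

The following is a standard type of relative deviation bound. We give the proof because we need it without a factor $\log n$ and for non-identical laws. All classes used above are pointwise separable, so the suprema are measurable.

**Lemma 2.** *Let $\widehat Q$ be the empirical law of $n$ independent variables with average law $Q$. Let $\mathcal C$ have VC dimension at most $v$, where $v\ge1$, and let $t\ge1$. With probability at least $1-e^{-t}$,*
$$\sup_{A\in\mathcal C}\big|\widehat Q(A)^{3/4}-Q(A)^{3/4}\big|\le C\sqrt{(v+t)/n}.$$

*Proof.* Put $\delta=(v+t)/n$. We may assume $\delta\le1$. For $\theta\in[\delta,1]$, let $S_\theta$ be the supremum of $|\widehat Q(A)-Q(A)|$ over sets with $Q(A)\le\theta$. These sets have $\widehat Q(A)\le\theta+S_\theta$.

The $L^2(\widehat Q)$ metric entropy of $\mathcal C$ at scale $x$ is at most $Cv\log(2/x)$ [21, Section 8.3]. Also $\int_0^{\sqrt y}\sqrt{\log(2/x)}\,dx\le Cy^{1/3}$ for $y\le1$. Symmetrisation, Dudley's inequality and Jensen's inequality give
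$$\mathbb ES_\theta\le C\sqrt\delta\,(\theta+\mathbb ES_\theta)^{1/3}.$$
Hence $\mathbb ES_\theta\le C(\sqrt\delta\,\theta^{1/3}+\delta^{3/4})\le C\sqrt\delta\,\theta^{1/4}$.

Talagrand's inequality for independent variables [22] gives $S_\theta\le2\mathbb ES_\theta+C\sqrt{\theta x/n}+Cx/n$ with probability at least $1-e^{-x}$. Apply it with $\theta=e^{-j}\ge\delta$ and $x=t+j+1$, for $j=0,1,\dots$. With probability at least $1-e^{-t}$, all $A\in\mathcal C$ then satisfy
$$|\widehat Q(A)-Q(A)|\le C\sqrt\delta\,\max\{Q(A),\delta\}^{1/4}.$$
The claim follows from $|a^{3/4}-b^{3/4}|\le\min\{|a-b|\,b^{-1/4},\ |a-b|^{3/4}\}$. ∎
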